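\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\set}[1]{\mathsf{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\In}[1]{A^{\rm in}_{#1}}
\newcommand{\Out}[1]{A^{\rm out}_{#1}}
\newcommand{\wc}{\omega_{\rm cc}}
\newcommand{\wq}{\omega_{\rm qc}}
\newcommand{\wg}{\omega_{\rm gen}}

\title{Optimal quantum networks and the largest advantage\\ of indefinite causal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal score of a quantum network in a test is given by a max relative entropy. We determine how far this optimum can exceed the scores of circuits with classical or quantum control of the order. We consider tests with non-negative scores on $N$ finite-dimensional laboratories with a global past and a global future. General networks beat quantum control by a factor of at most $N!$, and quantum control beats classical control by at most another $N!$. Our main result is that every pair of ratios between $1$ and $N!$ is approached as the dimensions grow. In particular, the supremum of the generalized robustness of causal nonseparability is $(N!)^2-1$, whereas the quantum switch reaches at most $N!-1$. The extremal networks use the monogamy of entanglement to follow an order that is hidden from every circuit. If the laboratories are partially ordered, $N!$ is replaced by the number of linear extensions. We also prove that the largest violation ratio of an $N$-party causal inequality with non-negative payoffs and arbitrary finite alphabets is $(N!)^{1-o(1)}$, and that classical process matrices already attain this growth.
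\end{abstract}

\section{Introduction}

A set of quantum devices can be connected in several ways. The simplest is a circuit with a fixed order, described by a quantum comb \cite{CDP,GW}. The order can also be chosen during the run, under classical or quantum control \cite{WDAB}. The best known example of quantum control is the quantum switch \cite{switch}. Beyond all these circuits lie the general process matrices, which are only required to give valid probabilities \cite{OCB}. To assess these models, one needs to know how much each of them can gain over the previous one.

Chiribella and Ebler \cite{CE} showed that the best score of a network in a test is given by a max relative entropy. For a fixed order the entropy is taken relative to the dual combs, and for general networks it is taken relative to the no-signalling channels. Their theorem treats each class separately. It does not say how much of the non-causal optimum a circuit can attain.

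Several comparisons have been made since. Strict separations are known in channel discrimination \cite{BMQ,WDAB}, although the Stein exponent is the same for all strategies \cite{ZW}. An unbounded saving of probe energy is known in metrology \cite{Hu}. Every process matrix can be simulated by a circuit with postselection, with success probabilities that depend on the dimension \cite{AGB,Milz}, and there are dimension-dependent bounds on the robustness of signalling \cite{MBC}. For causal inequalities, there are violations for two parties \cite{OCB,Branciard}, classical violations for three or more \cite{BFW,BGR}, and a general method for upper bounds \cite{LC}. These works do not determine the largest gap between the classes.

In this paper we determine the closure of the set of all triples of optimal scores, for classical control, quantum control and general networks (Theorem~\ref{main}). The laboratories may be subject to any partial order, and the answer depends only on the number $n$ of its linear extensions. A total order has $n=1$, and the statement then reduces to the entropic formula of Ref.~\cite{CE}. In general, with a global past and future, there are yes/no tests whose optimal passing probabilities approach
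\[
1/n^2,\qquad 1/n,\qquad 1
\]
for the three classes, and no larger gaps are possible.

The upper bounds are short. The main contribution is a family of non-causal networks that saturates them. The verifier chooses a secret order and marks consecutive laboratories by entangling their outputs. A circuit has to guess each successor, because it sees the mark only after it has visited that laboratory. By monogamy, however, the marks of different candidates are almost mutually exclusive. We show that this exclusivity allows a valid process matrix to follow the secret order almost with certainty. When entanglement is replaced by secret sharing, the same construction violates causal inequalities by a factor $(N!)^{1-o(1)}$, which is optimal up to the $o(1)$ (Theorem~\ref{games}).

Section~\ref{framework} defines the three classes. Section~\ref{range} states the main theorem and the upper bounds. Section~\ref{hidden} constructs the extremal networks and tests, and Section~\ref{applications} contains the applications. The longer proofs are in the appendices.

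\section{The framework}\label{framework}

All Hilbert spaces are finite-dimensional and $\log$ is in base two. Identity factors are often omitted.

\subsection{Networks compatible with a partial order}

Laboratory $j\in[N]=\{1,\dots,N\}$ receives a system $\In j$ from the network and returns a system $\Out j$. The network also receives a global past $P$ at the start and delivers a global future $F$ at the end. For $K\subseteq[N]$, let $\mathcal H_K$ be the space of $P$ together with the inputs and outputs of the laboratories in $K$.

Fix a partial order $\prec$ on $[N]$. A set $K$ is a \emph{down-set} if $j\prec k$ and $k\in K$ imply $j\in K$. We write $\max K$ for the set of maximal elements of $K$, and ${\rm next}\,K$ for the set of minimal elements of its complement $K^c$. From now on, an \emph{order} $\pi=(\pi_1,\dots,\pi_N)$ is a linear extension of $\prec$, and $n$ is the number of orders.

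\begin{defi}
$\set{Chan}$ is the set of operators $\Gamma\ge0$ on $\mathcal H_{[N]}$ such that, for every down-set $K$,
\begin{equation}\label{chan}
\Tr_{\Out{K^c}}\Gamma=I_{\In{K^c}}\otimes\Gamma_K
\end{equation}
for some operator $\Gamma_K$ on $\mathcal H_K$, with $\Tr\Gamma_\emptyset=1$. Put $\set{Dual}=\{\Gamma\otimes I_F:\Gamma\in\set{Chan}\}$. The set $\set{Gen}$ of general networks consists of all $W\ge0$ on $\mathcal H_{[N]}\otimes F$ such that $\Tr[W(\Gamma\otimes I_F)]=1$ for every $\Gamma\in\set{Chan}$.
\end{defi}

If $\prec$ is total, these are the dual combs and the combs of Ref.~\cite{CE}. If no two laboratories are comparable, they are the no-signalling channels and the process matrices, and $n=N!$. Two parties with $r$ rounds each \cite{HO} correspond to two disjoint chains, with $n=\binom{2r}{r}$.

\subsection{Classical and quantum control of the order}

Wechs, Dourdent, Abbott and Branciard \cite{WDAB} characterized the circuits that choose the order during the run. We take their characterizations as definitions, keeping only the orders allowed by $\prec$.

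\begin{defi}
An operator $C$ belongs to $\set{CC}$ (classical control) if the following holds. For every non-empty prefix $hj$ of an order, where $h$ has underlying set $K$, there is an operator $Y_{hj}\ge0$ on $\mathcal H_K\otimes\In j$. With $X_\emptyset=I_P$ and $X_{hj}=Y_{hj}\otimes I_{\Out j}$, these operators satisfy
\begin{equation}\label{cc}
\sum_{j\in{\rm next}\,K}\Tr_{\In j}Y_{hj}=X_h\qquad(K\neq[N]).
\end{equation}
Finally, $C=\sum_\sigma C_\sigma$, where $C_\sigma\ge0$ and $\Tr_FC_\sigma=X_\sigma$ for every order $\sigma$. We call the $C_\sigma$ the branches of $C$.
\end{defi}

\begin{defi}
An operator $Q\ge0$ belongs to $\set{QC}$ (quantum control) if the following holds. For every down-set $K$ and every $j\in\max K$, there is an operator $Y_{K,j}\ge0$ on $\mathcal H_{K\setminus j}\otimes\In j$. With $X_\emptyset=I_P$ and $X_K=\sum_{j\in\max K}Y_{K,j}\otimes I_{\Out j}$ for $K\ne\emptyset$, one has
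\begin{equation}\label{qc}
\sum_{j\in{\rm next}\,K}\Tr_{\In j}Y_{K\cup j,j}=X_K\quad(K\ne[N]),\qquad \Tr_FQ=X_{[N]}.
\end{equation}
\end{defi}

Summing over the prefixes with the same underlying set and the same last element gives $\set{CC}\subseteq\set{QC}$. By Eqs.~(\ref{chan}) and (\ref{qc}), the sum $\sum_{|K|=k}\Tr[X_K\Gamma_K]$ does not depend on $k$, and so $\set{QC}\subseteq\set{Gen}$. Note that a positive operator belongs to $\set{QC}$, or to $\set{Gen}$, according to its partial trace over $F$ alone.

For unordered laboratories, $\set{CC}$ was recently shown to be the set of all causally separable processes \cite{WAB,WP}. We use this fact only to interpret our results.

\subsection{Tests and the max relative entropy}

A test with non-negative scores is described by a performance operator $\Omega\ge0$, and the network $W$ scores $\Tr[\Omega W]$ \cite{CE}. We denote the maximum scores over $\set{CC}$, $\set{QC}$ and $\set{Gen}$ by $\wc$, $\wq$ and $\wg$. If $\Omega\le\rho\otimes I$ for a state $\rho$ of $P\Out{[N]}$, the score is the probability of passing a yes/no test.

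The max relative entropy \cite{Datta} of $A\ge0$ with respect to a set $\set S$ of positive operators is
\[
D_{\max}(A\|\set S)=\log\inf\{\lambda\geq 0: A\le\lambda B\text{ for some }B\in\set S\}.
\]
Theorem~1 of Ref.~\cite{CE} states the following. Let $\set S$ be an affine space of Hermitian operators, and let $\overline{\set S}$ be the set of Hermitian $\Gamma$ with $\Tr[\Gamma X]=1$ for all $X\in\set S$. Suppose that $\set S$ contains a positive operator and $\overline{\set S}$ contains a strictly positive one. Then, for every $A\ge0$,
\begin{equation}\label{CEdual}
\max_{X\in\set S,\ X\ge0}\Tr[AX]=2^{D_{\max}(A\|\overline{\set S}_+)},
\end{equation}
where $\overline{\set S}_+$ is the set of positive elements of $\overline{\set S}$.

\section{The exact range of the optimal scores}\label{range}

\begin{theo}\label{main}
Let $\prec$ be a partial order on $[N]$ with $n$ linear extensions.
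\begin{enumerate}
\item For every $\Omega\ge0$, one has $\wg=2^{D_{\max}(\Omega\|\set{Dual})}$ and
\begin{equation}\label{cone}
\wc\le\wq\le n\,\wc,\qquad \wq\le\wg\le n\,\wq .
\end{equation}
\item Every triple of non-negative numbers satisfying Eq.~(\ref{cone}) is a limit of triples $(\wc,\wq,\wg)$, as $\Omega\ge0$ and the dimensions vary, including those of $P$ and $F$.
\item The triple $(1/n^2,1/n,1)$ is approached by yes/no tests. The triple $(1/n,1/n,1)$ is approached by yes/no tests with trivial $F$.
\end{enumerate}
\end{theo}

The entropic formula in part~1 is a direct application of Eq.~(\ref{CEdual}). The rest of the theorem says that the entropy exceeds $\log\wq$ by at most $\log n$ and exceeds $\log\wc$ by at most $2\log n$, and that both constants are optimal. The proof is completed in Section~\ref{completion}.

The inequalities come from two operator bounds.

\begin{prop}\label{genqc}
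For every $W\in\set{Gen}$ there is a $Q\in\set{QC}$ with $W\le nQ$.
\end{prop}

\begin{prop}\label{qccc}
Every $Q\in\set{QC}$ has a purification $\ket q=\sum_\sigma\ket{q_\sigma}$, with purifying system $\mathcal E$, such that the operators $C_\sigma=\Tr_{\mathcal E}\proj{q_\sigma}$ are the branches of a network $C\in\set{CC}$. In particular, $Q\le nC$.
\end{prop}

The proofs are in Appendices~\ref{appA} and \ref{appB}. The first combines positivity with the linear constraints on process matrices of Ref.~\cite{Araujo}. A related classical problem, the conversion of sub-no-signalling strategies into no-signalling ones with a loss depending only on the number of players, was studied in Ref.~\cite{HK}. The second proof takes the circuit realization of Ref.~\cite{WDAB} and records the order classically.

\section{Networks that follow a hidden order}\label{hidden}

\subsection{Selection networks}

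Let every input $\In k$ have a basis labelled by $\mathbb Z_d$. Let every output $\Out j$ consist of a \emph{message} $T_j$, also with basis $\mathbb Z_d$, and an arbitrary \emph{key} system. For $k\notin S$, define the projector
\[
\Delta_{S\to k}=\sum_{y\in\mathbb Z_d^S}\proj y_{T_S}\otimes\proj{{\textstyle\sum_{j\in S}y_j}}_{\In k}.
\]
It describes the classical channel that sends the sum of the messages in $S$ to laboratory $k$. For $S=\emptyset$ it sends $0$. These projectors commute with one another, and $\Tr_{\In k}\Delta_{S\to k}=I$.

A \emph{history} is a sequence $h=(S_1,\dots,S_t)$ of disjoint non-empty sets such that each union $S_1\cup\dots\cup S_u$ is a down-set. Put $S_0=\emptyset$, $K(h)=S_1\cup\dots\cup S_t$, and
\begin{equation}
\Delta_h=\prod_{u=1}^t\ \prod_{k\in S_u}\Delta_{S_{u-1}\to k}\ \prod_{k\notin K(h)}\Delta_{S_t\to k}.
\end{equation}
Thus each block hears from the preceding block, and all the remaining laboratories hear from the last one. We identify orders and their prefixes with histories made of singletons.

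A \emph{tree} is a set of histories that contains the empty history and is closed under deletion of the last block. We write $h\to g$ if $g$ is in the tree and is obtained from $h$ by appending one block.

\begin{prop}\label{selection}
For each history $h$ of a tree, let $E_h\ge0$ be an operator on $P$ and the keys of the laboratories in $K(h)$. Suppose that
\begin{equation}\label{exclusive}
E_\emptyset=I,\qquad \sum_{g:\,h\to g}E_g\le E_h\quad\text{for every }h .
\end{equation}
Then the operator
\begin{equation}\label{W0}
W_0=\sum_h\Big(E_h-\sum_{g:\,h\to g}E_g\Big)\otimes\Delta_h
\end{equation}
belongs to $\set{Gen}$, with trivial $F$. Moreover, $W_0\ge\sum_{h:\,K(h)=[N]}E_h\otimes\Delta_h$.
\end{prop}

\begin{proof}
Every term in Eq.~(\ref{W0}) is positive, which gives $W_0\ge0$ and the last claim. Regrouping the terms, we get
\[
W_0=I\otimes\Delta_\emptyset+\sum_{h\to g}E_g\otimes(\Delta_g-\Delta_h).
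\]
Let $\Gamma\in\set{Chan}$. The first term contributes $\Tr\Gamma_\emptyset=1$ to $\Tr[W_0\Gamma]$. Consider a term $h\to g$ and put $K=K(g)$. This term acts as the identity on $\Out{K^c}$. The products $\Delta_g$ and $\Delta_h$ have the same factors for all $k\in K$, so the partial trace of the term over $\In{K^c}$ vanishes. By Eq.~(\ref{chan}), the term contributes zero.
\end{proof}

The weight $E_g$ with which a block is selected may depend on the keys that this same block \emph{returns}. A circuit, in contrast, has to select the block before those keys are available.

\subsection{Selection by monogamy}\label{monogamy}

Let the key of laboratory $j$ consist of two $d$-dimensional systems $L_j$ and $R_j$, and let $P=R_0$ have dimension $d$. Let $\ket\Phi=\sum_i\ket{ii}/\sqrt d$ and $\Phi=\proj\Phi$. For $k\ne l$ one has $\|\Phi_{R_jL_k}\Phi_{R_jL_l}\|=1/d$. The norm of a sum of projectors $\Pi_k$ equals the norm of the block matrix $(\Pi_k\Pi_l)_{k,l}$. Hence, for every $J\subseteq[N]$,
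\begin{equation}\label{mono}
\gamma\sum_{k\in J}\Phi_{R_jL_k}\le I,\qquad\gamma:=\frac d{d+N-1}.
\end{equation}
This is a standard form of the monogamy of entanglement. The same sum of projectors appears in port-based teleportation \cite{IH}.

Take the tree of all prefixes $h=(h_1,\dots,h_t)$ of orders, put $h_0=0$, and set
\begin{equation}\label{Eh}
E_h=\gamma^t\bigotimes_{u=1}^t\Phi_{R_{h_{u-1}}L_{h_u}}.
\end{equation}
The operator $E_h$ acts trivially on $R_{h_t}$ and on all $L_k$ with $k\notin K(h)$. Therefore Eq.~(\ref{mono}) implies Eq.~(\ref{exclusive}). Define the \emph{hidden key} of an order $\pi$, with $\pi_0=0$, as
\begin{equation}
\ket{\kappa_\pi}=\bigotimes_{u=1}^N\ket\Phi_{R_{\pi_{u-1}}L_{\pi_u}}\otimes\ket0_{R_{\pi_N}},\qquad \kappa_\pi=\proj{\kappa_\pi}.
\end{equation}
Proposition~\ref{selection} then gives a general network $W_0$ with
\begin{equation}\label{W0bound}
W_0\ge\gamma^N\sum_\pi\kappa_\pi\otimes\Delta_\pi .
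\end{equation}
When the keys are in the state $\kappa_\pi$, this network passes the messages along $\pi$ with probability at least $\gamma^N\ge1-N^2/d$.

For comparison we also use \emph{open keys}. Here $d\ge n$, the orders label distinct basis vectors of $R_0$, and $\ket{\kappa_\pi}$ is $\ket\pi_{R_0}$ with all the other key systems in the state $\ket0$.

\subsection{Four extremal tests}

For either kind of key, put $M=d^N$ and define
\begin{equation}
G_\pi=\frac{\kappa_\pi\otimes\Delta_\pi}{M},\qquad\Omega_{\rm inc}=\frac1n\sum_\pi G_\pi\otimes I_F .
\end{equation}
In this \emph{incoherent} test, the verifier draws $\pi$ uniformly and prepares its key together with uniformly random messages. The test is passed if the first laboratory receives $0$ and every other laboratory receives the message of its predecessor.

For the \emph{coherent} test, let $F$ have a basis $\ket{y,\pi}$ with $y\in\mathbb Z_d^N$. With $y_0=0$, define
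\begin{equation}
\ket{u_\pi}=\ket{\kappa_\pi}\otimes\sum_{y}\ket y_{T}\ket{y,\pi}_F\bigotimes_{t=1}^N\ket{y_{\pi_{t-1}}}_{\In{\pi_t}},\qquad
\ket u=\sum_\pi\ket{u_\pi},\qquad\Omega_{\rm coh}=\frac{\proj u}{(nM)^2}.
\end{equation}
These vectors satisfy
\begin{equation}\label{ufacts}
\langle u_\pi|u_\sigma\rangle=M\delta_{\pi\sigma},\qquad
\Tr_F\proj u=\sum_\pi\kappa_\pi\otimes\Delta_\pi,\qquad
\proj{u_\pi}\le M^2\,G_\pi\otimes I_F .
\end{equation}
By the Cauchy--Schwarz inequality, $\Omega_{\rm coh}\le\Omega_{\rm inc}\le\frac1n\sum_\pi\kappa_\pi\otimes I/M$. Hence both are yes/no tests, and all their scores are at most~$1$.

\begin{prop}\label{four}
As $d\to\infty$, the triple $(\wc,\wq,\wg)$ has the following limits:
\[
\begin{array}{c|cc}
&\Omega_{\rm inc}&\Omega_{\rm coh}\\ \hline
\text{open keys}&(1,\ 1,\ 1)&(1/n,\ 1,\ 1)\\
\text{hidden keys}&(1/n,\ 1/n,\ 1)&(1/n^2,\ 1/n,\ 1)
\end{array}
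\]
\end{prop}

The proof, with explicit error terms, is in Appendix~\ref{appC}. Hiding the order costs both kinds of circuit a factor $n$. Asking for coherence costs classical control another factor $n$.

\subsection{Proof of Theorem~\ref{main}}\label{completion}

Apply Eq.~(\ref{CEdual}) to $\set S=\overline{\set{Dual}}$. Then $\overline{\set S}$ is the affine hull of $\set{Dual}$. Its positive part is $\set{Dual}$, because $\set{Dual}$ is defined by positivity and linear equations. Both affine spaces contain a positive multiple of the identity. This gives the formula for $\wg$. The inequalities (\ref{cone}) follow from the inclusions between the classes and from Propositions~\ref{genqc} and \ref{qccc}. Part~3 follows from Proposition~\ref{four}, since $\Omega_{\rm inc}$ does not use $F$.

For part~2, let $\Omega_1,\dots,\Omega_4$ be the four tests, which act on the same spaces. Add a four-dimensional register to $P$, and put $\Omega=\sum_sp_s\proj s\otimes\Omega_s$ with $p_s\ge0$. In each of the three classes, the diagonal blocks $\langle s|W|s\rangle$ of a network are networks. Conversely, $\sum_s\proj s\otimes W_s$ is a network whenever all the $W_s$ are. Hence the triple of $\Omega$ is the linear combination of the four triples with coefficients $p_s$.

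A non-zero solution of Eq.~(\ref{cone}) has $\wq>0$. After rescaling to $\wq=1$, the solutions form the rectangle $1/n\le\wc\le1$, $1\le\wg\le n$. Its corners are proportional to the four limits in Proposition~\ref{four}. Every solution is therefore a non-negative combination of these limits. \qed

\section{Applications}\label{applications}

\subsection{Robustness and heralded simulation}

\begin{cor}\label{robust}
With the suprema taken over all $W\in\set{Gen}$ and all dimensions, including those of $P$ and $F$,
\[
\sup_WD_{\max}(W\|\set{QC})=\log n,\qquad\sup_WD_{\max}(W\|\set{CC})=2\log n .
\]
\end{cor}

\begin{proof}
The upper bounds follow from Propositions~\ref{genqc} and \ref{qccc}. If $W\le\lambda Q$ with $Q\in\set{QC}$, then $\Tr[\Omega W]\le\lambda\wq$, and similarly for $\set{CC}$. Apply this to an optimal network for $\Omega_{\rm coh}$ with hidden keys.
\end{proof}

The inequality $pW\le Q$ holds for some $Q\in\set{QC}$ exactly when a circuit with quantum control produces $W$ with heralded success probability $p$. Indeed, one can add a bit to $F$ and take
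\[
pW\otimes\proj{\rm yes}+(Q-pW)\otimes\proj{\rm no}.
\]
Thus $1/n$ is the best success probability that quantum control can guarantee for all networks.

For unordered laboratories, $2^{D_{\max}(W\|\set{CC})}-1$ is the generalized robustness of causal nonseparability \cite{Araujo}. Its supremum is therefore $(N!)^2-1$. By Proposition~\ref{qccc}, the robustness of the quantum switch, and of every other circuit with quantum control, is at most $N!-1$. For two laboratories with a past and a future, these two numbers are $3$ and $1$.

\subsection{Networks without a global past or future}

Without $P$ and $F$, we obtain the largest advantages up to factors polynomial in $N$.

\begin{cor}\label{nopast}
Consider $N\ge2$ unordered laboratories with trivial $P$ and $F$. With the suprema taken over all dimensions and all non-zero $\Omega\ge0$,
\[
(N-1)!\le\sup\frac{\wg}{\wq}\le N!,\qquad (N-1)!\,(N-2)!\le\sup\frac{\wg}{\wc}\le(N!)^2 .
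\]
\end{cor}

\begin{proof}
The upper bounds are in Theorem~\ref{main}. For the lower bounds, remove $R_0$ from the construction of Section~\ref{monogamy}. In the hidden key, put $L_{\pi_1}$ in the state $\ket0$. In Eq.~(\ref{Eh}), replace the first projector by $I/N$. Then Eq.~(\ref{W0bound}) holds with $\gamma^N/N$ in place of $\gamma^N$, while the upper bounds of Appendix~\ref{appC} are unchanged. The test $\Omega_{\rm inc}$ gives the ratio $N!/N$ as $d\to\infty$.

For the second bound, use the modified $\Omega_{\rm coh}$ on $N-1$ laboratories, and let $F$ be the input of an $N$-th laboratory with trivial output. A circuit with classical control can always postpone the delivery of this input to the end, so the scores do not change. This gives the ratio $((N-1)!)^2/(N-1)$.
\end{proof}

\subsection{The largest violation of a causal inequality}

Consider $N$ unordered parties, with no global past or future. A game consists of finite sets of settings and answers, a distribution of the settings $x$, and a payoff $V(a,x)\ge0$. Its \emph{non-causal value} is the supremum of the mean payoff over all process matrices and local instruments.

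Its \emph{causal value} is the maximum over causal correlations, which include dynamical orders. These correlations are the mixtures of deterministic strategies of the following form \cite{OG,AGCB}. The parties are visited one at a time. The next party is a function of the settings seen so far, and its answer is a function of those settings and its own.

Let $\Lambda_N$ be the supremum of the ratio of the non-causal value to the causal value, over all games with positive causal value.

\begin{theo}\label{games}
For every $N\ge2$,
\[
\frac{N!}{(e\lceil\ln N\rceil)^N}\le\Lambda_N\le N!\,.
\]
In particular, $\Lambda_N=(N!)^{1-o(1)}$. The lower bound holds already for process matrices and instruments that are diagonal in the computational basis.
\end{theo}

The proof is in Appendix~\ref{appD}. The verifier divides the parties into a secret sequence of blocks of size about $\ln N$. The members of a block receive additive secret shares of the name of that block. The shares are useless to a causal strategy until it has visited the whole block. On the other hand, any assignment of shares is consistent with at most $N$ blocks, and this gives the exclusivity needed in Proposition~\ref{selection}.

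\section{Conclusions}

We have determined how much of the entropic optimum of Ref.~\cite{CE} can be out of reach for circuits. For tests with non-negative scores and a global past and future, the loss is at most a factor $n$ with quantum control and $n^2$ with classical control. A single family of tests approaches both factors. The extremal networks are valid process matrices, and we make no claim that they can be realized deterministically.

Two gaps remain. Without a global past and future, Corollary~\ref{nopast} does not give the exact constants, even for two laboratories. For causal inequalities, the bounds in Theorem~\ref{games} differ by a factor $(e\lceil\ln N\rceil)^N$.

\appendix

\section{Proof of Proposition~\ref{genqc}}\label{appA}

Let $W'=\Tr_FW$. For a down-set $K$, put
\[
W_K=\frac{\Tr_{\In{K^c}\Out{K^c}}W'}{\dim\Out{K^c}} .
\]
Pairing $W'$ with $\rho_P\otimes I/\dim\Out{[N]}\in\set{Chan}$, for all states $\rho_P$, gives $W_\emptyset=I_P$.

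Let $\mathcal D_j(X)=\Tr_{\Out j}[X]\otimes I_{\Out j}/\dim\Out j$ and $\mathcal D_S=\prod_{j\in S}\mathcal D_j$. The maps $\mathcal D_j$ are positive, and they are commuting orthogonal projections for the Hilbert--Schmidt product.

\paragraph{The linear constraint.} For $K\ne\emptyset$, we claim that
\begin{equation}\label{Z}
Z:=\prod_{j\in\max K}({\rm id}-\mathcal D_j)(W_K)=0 .
\end{equation}
By construction, $\Tr_{\Out j}Z=0$ for every $j\in\max K$. Let $K'$ be any down-set. If $\max K\not\subseteq K'$, the partial trace of $Z\otimes I$ over the outputs outside $K'$ vanishes. This case includes $K'=\emptyset$. Otherwise $K\subseteq K'$, and $Z\otimes I$ is the identity on all laboratories outside $K'$. Hence $I/\dim(P\Out{[N]})+sZ\otimes I$ belongs to $\set{Chan}$ for all small real $s$. The normalization of $W$ gives $0=\Tr[W_KZ]=\Tr[Z^2]$, which proves the claim.

\paragraph{Even and odd subsets.} For a down-set $K$ and $j\in\max K$, define the positive operators
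\[
\widehat X_K=\sum_{\substack{S\subseteq\max K\\|S|\text{ even}}}\mathcal D_S(W_K),\qquad
\widehat Y_{K,j}=\sum_{\substack{S\subseteq(\max K)\setminus j\\|S|\text{ even}}}\frac{\Tr_{\Out j}\mathcal D_S(W_K)}{\dim\Out j}.
\]
Then $\widehat X_\emptyset=I_P$ and $\widehat X_{[N]}\ge W'$. Since $(\max K)\setminus j\subseteq\max(K\setminus j)$, we have
\begin{equation}\label{down}
\Tr_{\In j}\widehat Y_{K,j}\le\widehat X_{K\setminus j}.
\end{equation}
For $K\neq\emptyset$, Eq.~(\ref{Z}) says that the sums of $\mathcal D_S(W_K)$ over the even and over the odd subsets of $\max K$ are equal. Therefore
\begin{equation}\label{up}
\sum_{j\in\max K}\widehat Y_{K,j}\otimes I_{\Out j}=\sum_{\substack{S\subseteq\max K\\|S|\text{ odd}}}|S|\,\mathcal D_S(W_K)\ge\widehat X_K .
\end{equation}

\paragraph{Normalization.} Let $p_K$ be the number of linear extensions of $K^c$, divided by $n$. Then $p_\emptyset=1$, $p_{[N]}=1/n$, and $\sum_{j\in{\rm next}\,K}p_{K\cup j}=p_K$ for $K\ne[N]$.

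We construct a solution of Eq.~(\ref{qc}) with $X_K\ge p_K\widehat X_K$, by induction on $|K|$. The inequality holds for $K=\emptyset$. Suppose that it holds for all down-sets of size $k$. For such a set $K$ and for $j\in{\rm next}\,K$, put
\[
Y_{K\cup j,j}=p_{K\cup j}\left[\widehat Y_{K\cup j,j}+\Big(\frac{X_K}{p_K}-\Tr_{\In j}\widehat Y_{K\cup j,j}\Big)\otimes\frac{I_{\In j}}{\dim\In j}\right].
\]
The operator in round brackets is positive by Eq.~(\ref{down}). Moreover, $\Tr_{\In j}Y_{K\cup j,j}=(p_{K\cup j}/p_K)X_K$, and these partial traces sum to $X_K$. Since $Y_{K\cup j,j}\ge p_{K\cup j}\widehat Y_{K\cup j,j}$, Eq.~(\ref{up}) gives the inequality for all down-sets of size $k+1$.

At the end, $X_{[N]}\ge W'/n$. Hence
\[
Q=\frac Wn+\Big(X_{[N]}-\frac{W'}n\Big)\otimes\frac{I_F}{\dim F}
\]
belongs to $\set{QC}$ and satisfies $W\le nQ$. \qed

\section{Proof of Proposition~\ref{qccc}}\label{appB}

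Let $X_K$ and $Y_{K,j}$ satisfy Eq.~(\ref{qc}). Choose a purification $\ket{x_\emptyset}\in P\otimes\mathcal E_\emptyset$ of $I_P$. Proceeding in order of increasing $|K|$, choose purifications
\[
\ket{y_{K,j}}\in\mathcal H_{K\setminus j}\otimes\In j\otimes\mathcal E_{K,j}
\]
of $Y_{K,j}$, with $\dim\mathcal E_{K,j}\ge\dim\mathcal E_{K\setminus j}$. Let $B_j$ be a copy of $\Out j$ and let $\ket{I_j}=\sum_i\ket i_{\Out j}\ket i_{B_j}$. Put
\[
\mathcal E_K=\bigoplus_{j\in\max K}\mathcal E_{K,j}\otimes B_j,\qquad
\ket{x_K}=\bigoplus_{j\in\max K}\ket{y_{K,j}}\ket{I_j}\in\mathcal H_K\otimes\mathcal E_K .
\]
Then $\ket{x_K}$ purifies $X_K$. For $K\ne[N]$, so does $\bigoplus_{j\in{\rm next}\,K}\ket{y_{K\cup j,j}}$, by Eq.~(\ref{qc}). The two purifications are related by an isometry. Thus there are operators $V_{K,j}:\mathcal E_K\to\In j\otimes\mathcal E_{K\cup j,j}$ with
\[
\sum_{j\in{\rm next}\,K}V_{K,j}^\dagger V_{K,j}=I,\qquad V_{K,j}\ket{x_K}=\ket{y_{K\cup j,j}} .
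\]

Define $\ket{z_\emptyset}=\ket{x_\emptyset}$ and $\ket{z_{hj}}=(V_{K,j}\ket{z_h})\ket{I_j}$, where $K$ is the underlying set of the prefix $h$. By induction, $\ket{x_K}$ is the sum of the $\ket{z_h}$ over all prefixes with underlying set $K$. Let $Y_{hj}$ be the marginal of $V_{K,j}\ket{z_h}$ on $\mathcal H_K\otimes\In j$. The corresponding operator $X_h$ is the marginal of $\ket{z_h}$ on $\mathcal H_K$, and the isometry condition gives Eq.~(\ref{cc}).

Since $\Tr_FQ=X_{[N]}$, there is an isometry $V:\mathcal E_{[N]}\to F\otimes\mathcal E$ such that $\ket q=V\ket{x_{[N]}}$ purifies $Q$. The vectors $\ket{q_\sigma}=V\ket{z_\sigma}$ have the required properties. Finally, $\proj q\le n\sum_\sigma\proj{q_\sigma}$ by the Cauchy--Schwarz inequality, and so $Q\le nC$. \qed

\section{Proof of Proposition~\ref{four}}\label{appC}

\paragraph{Lower bounds.} Suppose that a network $W_0$ with trivial future satisfies $W_0\ge c\sum_\pi\kappa_\pi\otimes\Delta_\pi$. Define
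\[
W=c\proj u+\Big(W_0-c\sum_\pi\kappa_\pi\otimes\Delta_\pi\Big)\otimes\frac{I_F}{\dim F}.
\]
By Eq.~(\ref{ufacts}), $\Tr_FW=W_0$. Hence $W$ belongs to $\set{Gen}$, or to $\set{QC}$, whenever $W_0$ does. Also $\Tr[\Omega_{\rm inc}W]\ge\Tr[\Omega_{\rm coh}W]\ge c$.

For hidden keys, Eq.~(\ref{W0bound}) gives $\gamma^N\le\wg\le1$ in both tests. In addition, the fixed-order circuit $\Delta_\pi\otimes I_F/\dim F$ scores at least $1/n$ in $\Omega_{\rm inc}$.

For open keys, take $W_0=\sum_\pi\Pi_\pi\otimes\Delta_\pi$, where the $\Pi_\pi\ge\proj\pi$ are projectors on $P$ that sum to $I_P$. This circuit measures $P$ and follows the resulting order, so it has classical control. It satisfies the hypothesis above with $c=1$. Thus $\wq=\wg=1$ in both tests, and $\wc=1$ in $\Omega_{\rm inc}$.

\paragraph{Branches with the wrong order.} Let $C_\sigma$ be the branches of a network in $\set{CC}$. Suppose that $\Gamma\geq0$ satisfies Eq.~(\ref{chan}) for all initial segments $K$ of $\sigma$, with $\Tr\Gamma_\emptyset=1$. Equation~(\ref{cc}) gives $\Tr_{\In j}Y_{hj}\le X_h$, so that $\Tr[X_{hj}\Gamma_{K\cup j}]\le\Tr[X_h\Gamma_K]$ along $\sigma$. Hence
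\begin{equation}\label{branch}
\Tr[C_\sigma\Gamma]=\Tr[X_\sigma\Gamma]\le1 .
\end{equation}

If $\sigma\ne\pi$, there are consecutive laboratories $j=\pi_{t-1}$ and $k=\pi_t$, with $t\ge2$, such that $k$ precedes $j$ in $\sigma$. Then $G_\pi\le\Gamma/d$, where $\Gamma=\kappa_\pi\otimes\Delta_{\{j\}\to k}/d^{N-1}$. This $\Gamma$ is the Choi operator of the channel that copies the value of $\In k$ to $T_j$, and prepares $P$ and all other outputs in a fixed state. It satisfies the hypothesis of Eq.~(\ref{branch}), because $k$ precedes $j$ in $\sigma$. Therefore
\begin{equation}\label{wrong}
\Tr[C_\sigma G_\pi]\le1/d\qquad(\sigma\ne\pi).
\end{equation}

\paragraph{Branches with the right order.} Let $\rho_\sigma=\kappa_\sigma\otimes I_T/M$, which is a state of $P\Out{[N]}$. Since $G_\sigma\le\rho_\sigma\otimes I$,
\[
\sum_\sigma\Tr[C_\sigma G_\sigma]\le\sum_\sigma\Tr[X_\sigma\rho_\sigma].
\]
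By Eq.~(\ref{branch}), the right-hand side is at most $n$.

For hidden keys it equals $1$. Indeed, the marginal of $\rho_\sigma$ on $P$ and the outputs of a proper prefix $h=(h_1,\dots,h_t)$ of $\sigma$ depends only on $h$. It consists of the maximally entangled pairs along $h$, with $R_{h_t}$ and the messages maximally mixed. Call this marginal $\rho_h$. Then $\Tr_{\Out j}\rho_{hj}=\rho_h$ for every prefix $hj$, and Eq.~(\ref{cc}) gives
\[
\sum_j\Tr[X_{hj}\rho_{hj}]=\sum_j\Tr\big[(\Tr_{\In j}Y_{hj})\rho_h\big]=\Tr[X_h\rho_h].
\]
Iterating down to the empty prefix yields $\Tr\rho_\emptyset=1$. In summary,
\begin{equation}\label{right}
\sum_\sigma\Tr[C_\sigma G_\sigma]\le\beta,\qquad
\beta=\begin{cases}n&\text{for open keys,}\\1&\text{for hidden keys.}\end{cases}
\end{equation}

\paragraph{Upper bounds.} Equations~(\ref{ufacts}) and (\ref{wrong}) and the triangle inequality give
\[
\big\|\sqrt{C_\sigma}\ket u\big\|\le M\Big(\sqrt{\Tr[C_\sigma G_\sigma]}+n/\sqrt d\Big).
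\]
Taking the Euclidean norm over $\sigma$, dividing by $nM$ and using Eq.~(\ref{right}), we get
\begin{equation}\label{cohbound}
\sqrt{\wc(\Omega_{\rm coh})}\le\frac{\sqrt\beta}{n}+\sqrt{\frac nd}\,.
\end{equation}

Now let $Q\in\set{QC}$, and take $\ket q$ and $C_\sigma$ from Proposition~\ref{qccc}. Since $\|\sqrt{G_\pi}\ket{q_\sigma}\|^2=\Tr[C_\sigma G_\pi]$, we have
\[
\big\|\sqrt{G_\pi}\ket q\big\|\le\sqrt{\Tr[C_\pi G_\pi]}+n/\sqrt d .
\]
Taking the Euclidean norm over $\pi$ and dividing by $\sqrt n$, we get
\begin{equation}\label{incbound}
\sqrt{\wq(\Omega_{\rm coh})}\le\sqrt{\wq(\Omega_{\rm inc})}\le\sqrt{\frac\beta n}+\frac n{\sqrt d}\,.
\end{equation}

As $d\to\infty$, Eqs.~(\ref{cohbound}) and (\ref{incbound}), together with $\wc\le\wq$, give the upper bounds for all the entries $1/n$ and $1/n^2$ in the table. The lower bounds not yet established follow from $\wq\ge\wg/n$ and $\wc\ge\wq/n$, that is, from Propositions~\ref{genqc} and \ref{qccc}. \qed

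\section{Proof of Theorem~\ref{games}}\label{appD}

\paragraph{Upper bound.} For any local instruments, the correlations generated by a network in $\set{QC}$ are causal \cite{WDAB} (see also \cite{PS}). By Proposition~\ref{genqc}, every process correlation is therefore bounded entrywise by $N!$ times a causal correlation. Since the payoffs are non-negative, $\Lambda_N\le N!$.

\paragraph{The game.} Let $m=\lceil\ln N\rceil$ and $r=\lceil N/m\rceil$. Choose sizes $m_1,\dots,m_r\in\{1,\dots,m\}$ with sum $N$. Let $\mathbb V$ be the vector space over $\mathbb F_2$ with a basis $\{b_S\}$ indexed by the subsets $S\subseteq[N]$.

The verifier draws a uniformly random ordered partition $(S_1,\dots,S_r)$ of $[N]$ with $|S_t|=m_t$. Independently for each block, it draws shares $s_j\in\mathbb V$ uniformly, subject to
\begin{equation}\label{shares}
\sum_{j\in S_t}s_j=b_{S_t}.
\end{equation}
It also draws independent uniform symbols $y_j\in\mathbb Z_d$. The setting of party $j$ is $x_j=(s_j,y_j)\in\mathcal X:=\mathbb V\times\mathbb Z_d$.

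The parties win if, for every $t$, every member of $S_t$ answers $\sum_{j\in S_{t-1}}y_j$, where $S_0=\emptyset$. The payoff $V(a,x)$ is the conditional probability, given $x$, that the answers $a$ win.

\paragraph{A non-causal strategy.} Fix any $s\in\mathbb V^N$. If a set $S$ satisfies $\sum_{j\in S}s_j=b_S$, then $b_S$ lies in the span of $s_1,\dots,s_N$. The $b_S$ are linearly independent, so there are at most $N$ such sets.

Let each key have a basis labelled by $\mathbb V$. Take the tree of all histories with block sizes $m_1,\dots,m_t$, for $t\le r$. For $h=(S_1,\dots,S_t)$, let $E_h$ be $N^{-\min\{t,r-1\}}$ times the projector onto the shares that satisfy Eq.~(\ref{shares}) for every block of $h$. For $t<r-1$, condition (\ref{exclusive}) follows from the count above. For $t=r-1$ it holds because there is only one possible last block.

Proposition~\ref{selection} now gives a diagonal process matrix. Each party returns $\ket{s_j,y_j}$, measures its input in the computational basis, and answers with the outcome. The term $E_h\otimes\Delta_h$ of the verifier's partition shows that the parties win with probability at least
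\begin{equation}\label{ncvalue}
N^{-(r-1)}\ge N^{-N/m}\ge e^{-N}.
\end{equation}

\paragraph{Causal strategies.} Fix a deterministic causal strategy. Call a visit \emph{premature} if the visited party lies in $S_t$ while some member of $S_{t-1}$ has not yet been visited. Condition on the partition, on all the shares, and on the run up to and including the first premature visit. The symbols $y_j$ of the unvisited parties are still independent and uniform. The answer given at that visit is therefore correct with probability $1/d$. So the runs with a premature visit contribute at most $1/d$ to the winning probability.

In every other run, the strategy visits $S_1$, then $S_2$, and so on. Condition on $S_1,\dots,S_{t-1}$ and their settings, and suppose that these blocks were visited first. This event is determined by the conditioning. Then $S_t$ is uniform among the $m_t$-subsets of the $N_t=m_t+\dots+m_r$ remaining parties. Given $S_t$, the settings of any $m_t-1$ of its members are independent and uniform in $\mathcal X$.

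Each sequence $z\in\mathcal X^{m_t-1}$ of settings seen at the next $m_t-1$ visits determines the next $m_t$ visited parties. The probability that these parties form $S_t$, and that the first $m_t-1$ of them have the settings $z$, is
\[
\binom{N_t}{m_t}^{-1}|\mathcal X|^{-(m_t-1)} .
\]
Summing over $z$, the strategy visits $S_t$ next with probability $\binom{N_t}{m_t}^{-1}$. Multiplying over $t$, we find that the causal value is at most
\begin{equation}\label{cvalue}
\frac{m_1!\cdots m_r!}{N!}+\frac1d\le\frac{m^N}{N!}+\frac1d .
\end{equation}
The causal value is positive, since random answers win with positive probability. Dividing the bound (\ref{ncvalue}) by the bound (\ref{cvalue}) and letting $d\to\infty$ gives $\Lambda_N\ge N!/(em)^N$. \qed

\end{document}
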